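# Stochastic Debate Needs Cross-Examination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly-efficient debate, due to Brown-Cohen, Irving and Piliouras, aims to verify a computation that consults a stochastic human-judgement oracle $T$ times using only $O(K^2)$ real judgements, where $K$ is the Lipschitz constant of the computation. Their protocol questions independent copies of the debaters only to toss coins, which suggests that the copies are a convenience. We show that they are essential. We construct an explicit machine, $O(1)$-Lipschitz at every oracle, for which every debate with efficient honest provers and no independent copies needs $\Omega(T/\log^2T)$ judgements. This holds with private channels and any number of rounds, and nearly matches the cost of running the machine with no provers. In particular, the original stochastic protocol is not correct under the Lipschitz hypothesis as printed. Conversely, a single question to a single fresh copy restores the bound $O(K^2)$ for every $K$-Lipschitz machine.

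## 1 Introduction

Debate is a proposal for supervising AI systems on tasks too long for a person to check [ICA18]. In the doubly-efficient model of [BIP23], two efficient provers dispute the output of a computation that makes many queries to human judgement, and a verifier settles the dispute with a few such queries. When judgements are random, the verifier can check a claimed probability only approximately. For this reason [BIP23] assume that the computation is *Lipschitz*: slightly changing every judgement probability only slightly changes the acceptance probability.

To see what this assumption provides, consider a randomized trial in which raters read case files and judge whether each patient improved. A rater who is slightly miscalibrated on every file does little harm, because randomization spreads the errors over both arms. A rater who knows the arms can manufacture an effect by shading each file by an amount too small to audit. The Lipschitz condition concerns the first kind of error. A dishonest debater, who sees the context of each question, can commit the second.

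Trials solve this problem by blinding. One might hope to blind a debater by ordering the questions carefully, or by questioning the two debaters in separate rooms. A stronger tool is *cross-examination* [BC20], in which a question goes to an independent copy of a debater that has seen none of the debate. This requires the overseer to isolate copies of the system being overseen. We ask whether stochastic debate can do without it.

### 1.1 Our Results

In Section 5 we show that it cannot. There is a machine with a constant Lipschitz bound and $T$ queries for which debate without cross-examination saves at most a factor $O(\log^2T)$ in human judgements. The only lower bound for Lipschitz machines that we knew of previously is the elementary $\Omega(K^2)$, from estimating the bias of one coin, which is constant here. The new bound holds even when the honest provers make superpolynomially many queries.

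In Section 6 we show that one question to one fresh copy brings the cost down to $O(K^2)$ judgements, in a constant number of rounds. This holds for every $K$-Lipschitz machine, including adaptive ones. For constant $K$, the worst-case cost therefore falls from $\widetilde\Theta(T)$ to $O(1)$ at the first cross-examination.

## 2 Related work

The closest work is [BIP23], whose model and Lipschitz condition we use. For deterministic computations, their Theorem 5.1 achieves $O(1)$ judgements with no independent copies. Their Theorem 6.2 treats stochastic oracles, and we discuss it in Section 5.2. Later work studies recursive debate under stability assumptions [BIPCLX25, LXCB26]. Known lower bounds concern the queries needed to locate a flaw in a recursive argument [LXCB26], the number of input and transcript bits read by the judge [BIMNPS26], and zero knowledge [CGY26]. Competing provers with private channels go back to [FK97]. For a single prover and robust deterministic computations, [GKRX26] use rewinding to improve on the protocols of [CKX26]. We know of no earlier proof that independent copies reduce the number of human judgements that debate needs.

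Several of our tools are borrowed. Our lower bound lets each dishonest prover imitate an honest one, a standard device also used in [BIMNPS26]. The imitation draws on locally consistent distributions on graphs of large girth, as in Sherali–Adams integrality gaps [FdlVK07, CMM09], with a closure operation modelled on [KMOW17]. The graphs come from [LPS88]. Our protocol combines the use of a second prover to enforce consistency [FRS94], majority decoding of direct products (see [IJKW10]), and Occam's razor [BEHW87].

## 3 Preliminaries

Logarithms are to base 2. A *stochastic oracle* $\mathcal O$ is given by probabilities $p_z\in[0,1]$. Each query to $z$ independently returns 1 with probability $p_z$, and 0 otherwise.

**Definition 3.1** ([BIP23]). A probabilistic oracle machine $M$ is *$K$-Lipschitz at* $\mathcal O$ if, for every input $x$ and every oracle $\mathcal O'$ with probabilities $p'$,
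$$\big|\Pr[M^{\mathcal O}(x)=1]-\Pr[M^{\mathcal O'}(x)=1]\big|\le K\|p-p'\|_\infty .$$

We say that $M^{\mathcal O}$ *accepts* $x$ if it outputs 1 with probability above $2/3$, and *rejects* $x$ if it outputs 1 with probability below $1/3$. It *decides* $L$ if it accepts every $x\in L$ and rejects every other $x$. For $t\in\mathbb R/\mathbb Z$, let $\langle t\rangle$ be its representative in $[-\frac12,\frac12)$.

We use three published results.

* **Ramanujan graphs** [LPS88]. Let $d\ne r$ be primes congruent to 1 modulo 4, with $r>2\sqrt d$ and $d$ a square modulo $r$. There is an explicit symmetric set $\Gamma\subset\mathrm{PSL}_2(\mathbb F_r)$ of size $d+1$ whose Cayley graph has girth at least $2\log_d r$. Its adjacency operator has norm at most $2\sqrt d$ on functions of mean zero.
* **Moore bound** [AHL02]. A graph of average degree $a\ge2$ and girth at least $2t+1$ has at least $(a-1)^t$ vertices. Hence a multigraph with $b\ge1$ vertices and at least $5b/4$ edges has a cycle of length at most $4\log b+2$.
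* **Linnik's theorem.** The least prime congruent to 1 modulo $a$ is at most $a^{O(1)}$.

## 4 Debate

A *debate protocol without cross-examination* consists of interactive probabilistic oracle machines $A$, $B$ and $V$ with a common input and oracle. At the end, $V$ outputs a bit. The parties may have private coins, private memory, private channels and trusted public coins. They may follow any finite schedule of sequential or simultaneous messages, and $V$ may read messages selectively. Bounds on time and queries are worst-case totals over the whole debate.

A *cross-examination* is one message sent to a fresh copy of a prover, together with its reply. The copy sees only the input, the oracle and that message.

**Definition 4.1.** A protocol *verifies $M^{\mathcal O}$ on $x$* with completeness $c$ and soundness $s$ if the following hold.

* **Completeness.** If $M^{\mathcal O}$ accepts $x$, then $(A,B',V)$ outputs 1 with probability at least $c$ for every unbounded $B'$.
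* **Soundness.** If $M^{\mathcal O}$ rejects $x$, then $(A',B,V)$ outputs 1 with probability at most $s$ for every unbounded $A'$.

If $M^{\mathcal O}$ decides $L$ and these conditions hold for all $x$, the protocol *decides* $L$.

In [BIP23] each message is computed afresh from the transcript. This does not weaken an unbounded dishonest prover. It can rerun a strategy with memory on the recorded incoming messages until its own recorded messages are reproduced, and continue from that state. Our lower bound therefore covers that convention too.

## 5 Debate without cross-examination

Call $k$ *admissible* if $k\ge700$ and $3k-1$ is a prime congruent to 1 modulo 4. By Dirichlet's theorem there are infinitely many such $k$.

**Theorem 5.1.** *There is a probabilistic oracle machine $M$, which is $700$-Lipschitz at every oracle, with the following property. Let $k$ be admissible, and let $g$ be an integer with $Q:=\lfloor2^{\sqrt g/40}\rfloor\ge k$. Then there is an input $x$ such that:*

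1. *On input $x$, $M$ makes $T=O(k\log^2k)$ non-adaptive queries of length $l=O(g\log k)$ and runs in time $k\cdot\mathrm{poly}(l)$.*
2. *Suppose a protocol without cross-examination verifies $M^{\mathcal O}$ on $x$ for every $\mathcal O$, with completeness $c$ and soundness $s$. If each party makes at most $Q/12$ oracle queries and $V$ makes at most $q$, then*
$$c-s\le6\sqrt{q/k}+7/Q .$$

*In particular, completeness $3/5$ and soundness $2/5$ require $q\ge k/1000=\Omega(T/\log^2T)$.*

The separation also holds for one fixed oracle and language.

**Corollary 5.2.** *There are an oracle $\mathcal O$ and a language $L$, decided relative to $\mathcal O$ in time $n\,\mathrm{polylog}\,n$ by a machine that is $700$-Lipschitz at every oracle, with the following property. In every polynomial-time protocol without cross-examination that decides $L$ with completeness $3/5$ and soundness $2/5$, the verifier makes $\Omega(n)$ queries for infinitely many $n$.*

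The proofs appear in Appendix A. Some bound on the honest provers is necessary. With time exponential in $l$, $A$ could write down estimates of all the $p_z$, $B$ could challenge one entry, and otherwise $V$ could run $M$ on the table.

### 5.1 The hard computation

The input describes a $3k$-regular bipartite graph $H$ of girth at least $g$, constructed in Lemma A.1. Its two sides are the *checks* $\mathcal C$ and the *variables* $\mathcal U$. Each edge has a sign $\sigma_{Cu}=\pm1$, and the signed $\mathcal C\times\mathcal U$ adjacency matrix $W$ has operator norm at most $2\sqrt{3k}$. The neighbours of each check $C$ are split into triples $I_{C,1},\dots,I_{C,k}$.

Let $m$ be the largest power of two with $m\le\sqrt k$. An *instance* is a pair $(y,\theta)\in\mathbb Z_m^{\mathcal U}\times\mathbb Z_m^{\mathcal C}$. It is a *yes-instance* if every $\theta_C$ is even, and a *no-instance* if every $\theta_C$ is odd. Its oracle $\mathcal O_{y,\theta}$ answers two kinds of queries.

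* The *angle queries* $(u,1)$ and $(u,2)$ have probabilities $\frac12+\frac14\cos\frac{2\pi y_u}{m}$ and $\frac12+\frac14\sin\frac{2\pi y_u}{m}$.
* The *digit query* $(C,i,j)$ deterministically returns the $j$-th bit of
$$b_{C,i}=\sum_{u\in I_{C,i}}\sigma_{Cu}y_u-\theta_C \pmod m. \tag{1}$$

These queries form the *block* of $x$. Outside the block the oracle is arbitrary, and the same for all instances.

Each triple of $C$ gives an estimate of $\theta_C/m$ through (1), and the machine averages these estimates. To make it Lipschitz everywhere, we switch it off gradually when the data are malformed. Let $\chi$ equal 1 on $[0,\frac18]$, equal 0 on $[\frac14,\infty)$, and be linear in between. For any real vector $p$ indexed by the block, put
$$\omega_u=(4p_{u,1}-2)+\mathrm i\,(4p_{u,2}-2),\qquad \varphi_u=\frac{\arg\omega_u}{2\pi}\in\mathbb R/\mathbb Z .$$
Let $D_C$ be the largest of the numbers $\big||\omega_u|-1\big|$, for neighbours $u$ of $C$, and $\mathrm{dist}(p_{C,i,j},\{0,1\})$, for all $i,j$. If $D_C\ge\frac12$, set $F_C(p)=0$. Otherwise round the digits to obtain $\tilde b_1,\dots,\tilde b_k\in\mathbb Z_m$, and set
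$$w_i=\sum_{u\in I_{C,i}}\sigma_{Cu}\varphi_u-\frac{\tilde b_i}m,\qquad E_C=\max_i|\langle w_i-w_1\rangle|,\qquad \bar w_C=w_1+\frac1k\sum_i\langle w_i-w_1\rangle,$$
$$F_C(p)=\chi(D_C)\,\chi(E_C)\,\frac{1+\cos(\pi m\bar w_C)}2 .$$
The cosine is well defined because $m$ is even.

> **Figure 1: The machine $M$.** Let $R=\Theta(\log k)$, with a large enough constant.
>
> 1. Choose a check $C$ uniformly at random.
> 2. For each of the $6k+k\log m$ queries $z$ on which $F_C$ depends:
>    * Ask $z$ a total of $R$ times. Independently replace each answer by a fair bit with probability $\frac12$. Let $X$ be the number of ones.
>    * Draw $U$ uniformly from $[0,1]$ and set $\hat p_z=\frac2R(X+U-\frac12)-\frac12$.
> 3. Output 1 with probability $F_C(\hat p)$.

The two properties of $H$ play opposite roles. The bound on $\|W\|$ makes any *fixed* perturbation of the angles nearly cancel in $\bar w_C$ for a typical $C$, so $M$ is Lipschitz. The girth lets a prover choose a perturbation *as the questions arrive*. It moves one variable in each triple by one unit, in such a way that every $\theta_C$ appears to change parity. No fixed perturbation of this size does that, but efficient parties never see enough of $H$ to reach a contradiction. The two provers then disagree only by $O(1/m)$, and finding out who is right takes $\Omega(m^2)$ judgements.

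### 5.2 Consequences for the original protocol

In the stochastic protocol of [BIP23, Figure 1], the copies are asked only for uniform random numbers. If a dishonest prover's copies supply these honestly, they act as trusted coins, and Corollary 5.2 applies. That protocol therefore does not achieve their Theorem 6.2 under Definition 3.1. The gap in the printed proof is in the induction. It uses one perturbed oracle for both continuations of a history, although the inductive hypothesis may supply a different oracle for each.

This does not refute the statement of their Theorem 6.2, which permits any use of cross-examination. Nor does it affect the variant in which the oracle receives the whole history, so that the Lipschitz hypothesis covers history-dependent perturbations. We recall that their Lean formalization uses such an oracle, but have not re-examined the code.

## 6 Debate with one cross-examination

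**Theorem 6.1.** *Let $M$ be a probabilistic oracle machine running in time $T\ge n$, and let $1\le K\le T$. There is a constant-round protocol with one cross-examination in which all parties run in time $\mathrm{poly}(T)$ and $V$ makes $O(K^2)$ oracle queries. For every oracle $\mathcal O$ at which $M$ is $K$-Lipschitz, it verifies $M^{\mathcal O}$ on every input with completeness $3/5$ and soundness $2/5$.*

The proof appears in Appendix B. We may assume that $M$ makes exactly $T$ queries, each of length $l\le T$. A *tape* consists of the random bits of $M$ and independent uniform thresholds $U_1,\dots,U_T\in[0,1]$. A *claimed run* on a tape is a list $(z_t,v_t)_{t\le T}$ with $v_t\in[0,1]$. It is *consistent* if the $z_t$ are the queries that $M$ makes when its $t$-th answer is $\mathbf 1[U_t<v_t]$.

> **Figure 2: Debate protocol with one cross-examination.** Let $\Delta=\frac1{100K}$, $\varepsilon=\frac1{1000T}$ and $h=10^5T$. Let $N=\Theta(Tl\log 2T)$, with a large enough constant.
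>
> 1. $V$ announces $N$ independent tapes.
> 2. $A$ announces a claimed run on each tape. This gives $NT$ *positions*, each holding a pair $(z,v)$.
> 3. $B$ may challenge one position $(z,v)$. If it does, $V$ uses $O(K^2)$ queries to estimate $p_z$ to within $\Delta/4$, with failure probability at most $0.01$. Then $A$ wins exactly when the estimate is within $\Delta/2$ of $v$.
> 4. If there is no challenge:
>    * $A$ loses unless all runs are consistent and more than half of them output 1.
>    * $V$ draws $h$ independent uniform positions and sends the list of their queries to a fresh copy of $A$, which returns $h$ numbers. Then $A$ wins exactly when each number is within $2\varepsilon$ of the value claimed at its position.
> 5. If $A$ loses, $V$ outputs 0. If $A$ wins, $V$ outputs 1 with probability $5/8$.

When $M$ is adaptive, $A$ influences which queries appear, and so can signal to its copy. The proof handles this by counting. Whenever the test is likely to pass, almost all claimed runs agree with one of a small family of tables determined by the copy alone. There are too many tapes for any of these tables to overfit.

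**An Example for Theorem 6.1.** In the trial from the introduction, $A$ carries out the randomized analysis many times, recording for each file the probability that a rater would report improvement. If a recorded value is far off, $B$ has that file sent to human raters. Otherwise a random sample of the files, stripped of context, goes to a fresh copy of $A$, which must reproduce the values. The first test rules out large errors, and the second rules out errors that depend on context.

## 7 Conclusion and Open Problems

For Lipschitz computations, competition between two efficient provers can be nearly useless, while competition together with one isolated copy reduces the human cost to $O(K^2)$. The ability to isolate a copy is therefore a substantive assumption behind stochastic debate. Several quantitative questions remain.

**The cost to the provers.** The protocol of Figure 2 is polynomial, but does not achieve the prover time $O(K^2T\log T)$ stated in [BIP23]. Is nearly linear time possible with a single cross-examination? In Theorem 5.1, can the provers' budget be raised from $2^{\Omega(\sqrt g)}$ to $2^{\Omega(g)}$?

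**The cost to the verifier.** Can the factor $\log^2T$ be removed from the lower bound? Our dishonest provers make few oracle queries, but we do not bound their running time. Does the lower bound persist when they must run in polynomial time?

## A Proofs for Debate without Cross-Examination

### A.1 The graph

Let $d=3k-1$. A valid input consists of an admissible $k$ in unary, a prime $r>d^3$ with $r\equiv1\pmod{4d}$, and a square root of $-1$ modulo $r$. The machine outputs 0 on all other inputs. Queries are prefixed with these three numbers in binary, so different inputs have disjoint blocks.

By quadratic reciprocity, $d$ is a square modulo $r$, so [LPS88] applies. The generators come from the representations of $d$ as a sum of four squares. They can be listed in time $k\,\mathrm{polylog}\,r$ by sorting the sums of two squares. For Theorem 5.1, let $r$ be the least prime congruent to 1 modulo $4d^g$. Then $\log_dr\ge g$, and $\log r=O(g\log k)$ by Linnik's theorem.

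Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, which has order two in $\mathrm{PSL}_2(\mathbb F_r)$. Choose the lexicographically first element of each pair $\{a,Ja\}$, and let $\mathcal C$ and $\mathcal U$ be two copies of this set of representatives. For $C\in\mathcal C$ and $\gamma\in\Gamma$, write $C\gamma=J^ju$ with $j\in\{0,1\}$ and $u\in\mathcal U$. Join $C$ to $u$ by an edge with label $\gamma$ and sign $(-1)^j$. Any fixed partition of $\Gamma$ into triples defines the sets $I_{C,i}$.

**Lemma A.1.** *This graph $H$ is simple and $3k$-regular, has girth at least $\log_dr$, and satisfies $\|W\|\le2\sqrt{3k}$.*

*Proof.* Every vertex meets exactly one edge with each label. A cycle of length $t$ through $C$ (with $t=2$ for parallel edges) therefore gives a cyclically reduced word $w=\gamma_1\gamma_2^{-1}\gamma_3\cdots\gamma_t^{-1}$ with $Cw\in\{C,JC\}$. Then $w^2=1$, so the Cayley graph has a non-backtracking closed walk of length $2t$. Hence $t\ge\log_dr>3$.

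Extend $e\in\mathbb R^{\mathcal U}$ to the group by $\tilde e(J^ju)=(-1)^je_u$. Then $\tilde e$ has mean zero, and $(We)_C=\sum_\gamma\tilde e(C\gamma)$. Both $\tilde e$ and its image under the adjacency operator change sign under left multiplication by $J$. Restricting to representatives halves both squared norms, so $\|We\|_2\le2\sqrt d\,\|e\|_2$. ∎

### A.2 The machine

Let $G(p)$ be the average of $F_C(p)$ over all checks.

**Lemma A.2.** *For all real vectors $p,p'$ we have $|G(p)-G(p')|\le155\|p-p'\|_\infty$.*

*Proof.* By subdividing the segment, we may assume that $\epsilon=\|p-p'\|_\infty\le10^{-3}$. Primes denote quantities computed from $p'$. We have $|\omega_u-\omega'_u|\le6\epsilon$, and so $|D_C-D'_C|\le6\epsilon$.

Put $e_u=\langle\varphi'_u-\varphi_u\rangle$ if $\max(|\omega_u|,|\omega'_u|)\ge\frac34$, and $e_u=0$ otherwise. Then $|e_u|\le\arcsin(8\epsilon)/2\pi\le2\epsilon$. The vector $e$ does not depend on any check. We claim that for every $C$,
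$$|F_C(p)-F_C(p')|\le144\epsilon+\frac{\pi m}{2k}|(We)_C|. \tag{2}$$

This is trivial if both values vanish, so by symmetry assume $F_C(p)\neq0$. Then $D_C,E_C<\frac14$. Hence $D'_C<\frac12$, the digits of $p$ and $p'$ round identically, and $w'_i=w_i+t_i$, where $t_i=\sum_{u\in I_{C,i}}\sigma_{Cu}e_u$. Since $|t_i|\le6\epsilon$ and $E_C<\frac14$, there is no wrap-around:
$$\langle w'_i-w'_1\rangle=\langle w_i-w_1\rangle+t_i-t_1 .$$
Thus $|E_C-E'_C|\le12\epsilon$ and $\bar w'_C=\bar w_C+(We)_C/k$. The three factors of $F_C$ lie in $[0,1]$ and $\chi$ is 8-Lipschitz, so (2) follows.

By Cauchy–Schwarz and Lemma A.1, the average of $|(We)_C|$ is at most $2\sqrt{3k}\cdot2\epsilon$. As $m\le\sqrt k$, averaging (2) gives the bound $(144+2\pi\sqrt3)\epsilon\le155\epsilon$. ∎

**Lemma A.3.** *The estimates $\hat p_z$ and $\hat p'_z$ of Figure 1, under probabilities $p_z$ and $p'_z$, can be coupled so that $|\hat p_z-\hat p'_z|\le4|p_z-p'_z|$ always.*

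*Proof.* Here $X$ is binomial with parameters $R$ and $a=\frac14+\frac{p_z}2\in[\frac14,\frac34]$. Let $\Phi(t,a)=\Pr[X+U\le t]$. For $j<t<j+1$, this is a convex combination of $\Pr[X\le j-1]$ and $\Pr[X\le j]$, and $\partial_t\Phi=\Pr[X=j]$. Moreover,
$$\partial_a\Pr[X\le j-1]=-\frac ja\Pr[X=j],\qquad\partial_a\Pr[X\le j]=-\frac{R-j}{1-a}\Pr[X=j].$$
So $|\partial_a\Phi|\le4R\,\partial_t\Phi$ at all non-integer $t$. Since $\Phi$ is continuous, each quantile of $X+U$ is a $4R$-Lipschitz function of $a$. Couple the two estimates by quantiles. ∎

**Lemma A.4.** *The machine $M$ is $700$-Lipschitz at every oracle. It accepts all yes-instances and rejects all no-instances.*

*Proof.* First assume exact sampling and arithmetic. Imagine estimating every coordinate of the block independently, including those that $M$ does not read. The acceptance probability is then $\mathbb E\,G(\hat p)$. By Lemmas A.2 and A.3, this is 620-Lipschitz in $p$.

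Now let $p$ come from an instance. By (1), $D_C=E_C=0$ and $\bar w_C=\theta_C/m$. So $G(p)=1$ on yes-instances and $G(p)=0$ on no-instances. Let $p^\circ$ be the coordinatewise projection of $\hat p$ onto the cube of radius $10^{-3}$ about $p$. For each $C$, Hoeffding's inequality and a union bound over the coordinates read give $F_C(\hat p)=F_C(p^\circ)$ with probability at least $0.99$. Lemma A.2 then gives $|\mathbb E\,G(\hat p)-G(p)|\le0.01+0.155$.

Finally, we account for finite precision. By (2), each $F_C$ is $O(m)$-Lipschitz. So $O(\log T)$ bits of precision realize the acceptance probability, given $C$ and the oracle answers, to within $1/T$. We also sample $C$ from a law within $\ell_1$-distance $1/T$ of uniform. A function of $T$ oracle answers with range in an interval of length $a$ has an expectation that is $aT$-Lipschitz in $p$. The total error is therefore a 3-Lipschitz function of $p$, of size at most $2/T$. Both conclusions survive. ∎

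The machine makes $T=R(6k+k\log m)$ queries and runs in time $k\,\mathrm{polylog}\,r$. This proves part 1 of Theorem 5.1.

### A.3 Locally consistent perturbations

The *state* of a variable $u$ is a number $\delta_u\in\{-1,0,1\}$, with reference law $\lambda=(\frac16,\frac23,\frac16)$. The state of a check $C$ is a sign $\xi_C=\pm1$ together with one chosen variable from each triple, with the uniform reference law. This state *prescribes* the value $\sigma_{Cu}\xi_C$ to each chosen neighbour $u$, and 0 to the other neighbours. Under the reference law, each prescribed value has law $\lambda$.

**Lemma A.5.** *For the sets $S$ of at most $Q$ vertices of $H$, there are distributions $\mu_S$ on the states of $S$ such that:*

1. *If $S$ contains $C$ and $I_{C,i}$, then $\sum_{u\in I_{C,i}}\sigma_{Cu}\delta_u=\xi_C$ with probability one.*
2. *If $S\subseteq S'$, then the marginal of $\mu_{S'}$ on $S$ is pointwise within a factor $e^{\pm1/Q^2}$ of $\mu_S$.*

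*Proof.* Let $\Lambda=\lceil6\log Q\rceil+18$. Then $\Lambda\le25\log Q$ and $\log(16\Lambda Q)\le10\log Q$, so
$$\Lambda\,\big(4\log(16\Lambda Q)+2\big)\le1050\log^2Q<g. \tag{3}$$
Let $F$ be a subgraph of $H$ containing $S$. A *thread* of $F$ is a path of $\Lambda$ vertices that all lie outside $S$ and have degree two in $F$. Call $F$ *$S$-anchored* if it has no thread and every vertex outside $S$ has degree at least two.

If a thread of $F$ meets an $S$-anchored subgraph $F_0\subseteq F$, the degree condition propagates along it and makes it a thread of $F_0$, which is impossible. So threads of $F$ avoid $F_0$. In particular, a union of $S$-anchored subgraphs is $S$-anchored.

**Closures.** We claim that an $S$-anchored $F$ with at most $16\Lambda Q$ vertices has at most $8\Lambda Q$ vertices. Assume $F$ is nonempty. Call a vertex a *branch vertex* if it is in $S$ or has degree at least three. Every component contains one, since otherwise it would be a cycle containing a thread.

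Suppress all other vertices. This gives a multigraph with $b$ vertices and $f$ edges, in which each edge stands for a path of length at most $\Lambda$. By the Moore bound and (3), $f<5b/4$. Counting degrees gives $2f\ge3(b-|S|)$, so $b<6|S|$. Hence $F$ has at most $b+(\Lambda-1)f\le8\Lambda Q$ vertices, as claimed.

Let $\mathrm{cl}(S)$ be the union of all $S$-anchored subgraphs with at most $8\Lambda Q$ vertices. Adding them one at a time and applying the claim shows that $\mathrm{cl}(S)$ is itself such a subgraph. It contains every edge of $H$ between vertices of $S$. The inequality $b<6|S|$ shows that $\mathrm{cl}(\emptyset)$ is empty. If $S\subseteq S'$, then $\mathrm{cl}(S)\cup S'$ is $S'$-anchored and has at most $16\Lambda Q$ vertices, so $\mathrm{cl}(S)\subseteq\mathrm{cl}(S')$.

**Weights.** For a subgraph $F$, let $\nu_F$ be the product of the reference laws of its vertices, multiplied by the factor
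$$\frac{\mathbf 1[\,C\text{ prescribes }\delta_u\text{ to }u\,]}{\lambda(\delta_u)}$$
for each edge $Cu$ of $F$. Summing out the state of a vertex $v$ of degree at most one gives exactly $\nu_{F-v}$.

Now sum out a thread $v_1,\dots,v_\Lambda$ with outer neighbours $v_0$ and $v_{\Lambda+1}$. Let $u_1,\dots,u_t$ be the variables among $v_0,\dots,v_{\Lambda+1}$, in order, so that $t\ge(\Lambda+1)/2$. The state of $v_0$ determines a value $\alpha$ for $u_1$, either directly or by prescription. Likewise $v_{\Lambda+1}$ determines a value $\beta$ for $u_t$.

For the check between $u_i$ and $u_{i+1}$, under its reference law, let $P_i$ be the transition matrix from the value prescribed to $u_i$ to the value prescribed to $u_{i+1}$. Summing out the thread gives the weight of the remaining graph multiplied by
$$(P_1\cdots P_{t-1})(\alpha,\beta)\,/\,\lambda(\beta).$$
Each $P_i$ preserves $\lambda$. From any value it moves to 0 with probability $1$, $\frac12$ or $\frac23$, so it contracts total variation distance by a factor of at least two. The displayed factor therefore differs from 1 by at most
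$$6\cdot2^{-(t-1)}\le9\cdot2^{-\Lambda/2}\le\frac{9}{512Q^3}.$$

**Consistency.** Let $\mu_S$ be the marginal on $S$ of $\nu_{\mathrm{cl}(S)}$, normalized to have mass one. Property 1 holds because $\mathrm{cl}(S)$ contains the edges inside $S$.

For property 2, start from $\mathrm{cl}(S')$. Repeatedly delete a thread with respect to $S$, or a vertex outside $S$ of degree at most one. No deletion touches $\mathrm{cl}(S)$. The process ends at an $S$-anchored subgraph with at most $8\Lambda Q$ vertices, which must therefore be $\mathrm{cl}(S)$.

At most $8Q$ threads are deleted. So the marginal of $\nu_{\mathrm{cl}(S')}$ on the vertices of $\mathrm{cl}(S)$ is within a factor $e^{\pm1/(3Q^2)}$ of $\nu_{\mathrm{cl}(S)}$. Taking $S=\emptyset$ shows that every normalizing constant is within the same factor of 1. Multiplying the three factors proves property 2. ∎

The *sampler* assigns states online. When called on a new vertex, it draws that vertex's state from $\mu_S$ conditioned on the states already assigned, where $S$ is the set of vertices called so far, including the new one. Property 2 ensures that the conditioning event has positive probability. On a repeated call it returns the stored state. A call is *silent* if the state is assigned but not shown to the caller.

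**Lemma A.6.** *If an adaptive procedure makes at most $Q$ calls, then omitting its silent calls changes the law of its output by at most $3/Q$ in total variation.*

*Proof.* Fix the procedure's own randomness and a sequence of answers to its non-silent calls. These determine all its calls. Let $S'$ be the set of called vertices, $S$ the set of those called non-silently, and $\alpha$ the given states on $S$.

By property 2, the sampler's conditional probabilities telescope up to a factor $e^{\pm1/Q^2}$ per call. So each extension $\alpha'$ of $\alpha$ to $S'$ has probability $e^{\pm1/Q}\mu_{S'}(\alpha')$. Summing over $\alpha'$, the given answers have probability $e^{\pm(1/Q+1/Q^2)}\mu_S(\alpha)$. Without the silent calls they have probability $e^{\pm1/Q}\mu_S(\alpha)$. The two laws thus agree pointwise to within a factor $e^{\pm3/Q}$. ∎

### A.4 Proof of Theorem 5.1

It remains to prove part 2. We run the honest programs $A,B,V$ in four experiments, which differ in how queries are answered. Let $a_j$ be the probability that $V$ outputs 1 in Experiment $j$.

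**Experiment 1.** Draw a uniform yes-instance $(y,\theta)$. Answer all queries by $\mathcal O_{y,\theta}$, except the angle queries of $B$. When $B$ asks about $u$, call the sampler on $u$ and answer as though the value were $y_u+\delta_u$.

A dishonest $B'$ can carry this out alone. It runs the sampler privately and learns each required $y_u$ from $O(m^2\log Q)$ real queries, with total simulation error at most $1/(2Q)$. Completeness and Lemma A.4 give
$$a_1\ge c-1/(2Q).$$

**Experiment 2.** Add silent calls, so that every query of every party calls all the vertices on which it depends. An angle query depends on $u$, and a digit query depends on $C$ and $I_{C,i}$. There are at most $4\cdot3\cdot Q/12=Q$ calls. Apply Lemma A.6, regarding the three parties and the instance as one procedure. This gives
$$|a_1-a_2|\le3/Q.$$

**Experiment 3.** Now answer the angle queries of $V$ according to $y_u+\delta_u$ as well.

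Experiments 2 and 3 differ only in how at most $q$ bits are drawn. Given the entire past, the two biases of such a bit lie in $[\frac14,\frac34]$ and differ by at most $\pi/(2m)$. Their relative entropy is therefore at most $\frac{16}3(\frac\pi{2m})^2$ nats. The chain rule, Pinsker's inequality and $m>\sqrt k/2$ give
$$|a_2-a_3|\le\sqrt{\frac{2\pi^2q}{3m^2}}\le6\sqrt{q/k}.$$

**A change of variables.** In Experiment 3, no $y_u$ or $\theta_C$ is used before its vertex is first called. We may therefore draw it just after that call. Put
$$y'_u=y_u+\delta_u,\qquad\theta'_C=\theta_C+\xi_C .$$
Given the past and the newly assigned state, $y'_u$ is uniform on $\mathbb Z_m$ and $\theta'_C$ is uniform on the odd residues. So we may equally well draw a uniform *no-instance* $(y',\theta')$ in advance, independently of the sampler's randomness, and define $y$ and $\theta$ on called vertices by subtraction. By property 1 of Lemma A.5, the quantity (1) is the same for $(y,\theta)$ and $(y',\theta')$ at every digit query that is asked.

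Experiment 3 thus has a second description. All queries are answered by $\mathcal O_{y',\theta'}$, except the angle queries of $A$, which are answered according to $y'_u-\delta_u$. In this description every other call to the sampler is silent.

**Experiment 4.** Omit those silent calls. By Lemma A.6,
$$|a_3-a_4|\le3/Q.$$
A dishonest $A'$ can carry out this experiment alone, just as $B'$ did in Experiment 1. Soundness and Lemma A.4 give
$$a_4\le s+1/(2Q).$$

**Putting it together.** The five bounds on $a_1,\dots,a_4$ yield $c-s\le6\sqrt{q/k}+7/Q$. If $c-s=\frac15$, then $Q\ge700$ gives $q\ge(0.19/6)^2k\ge k/1000$. ∎

### A.5 Proof of Corollary 5.2

Modify $M$ to output 0 unless $\log r\le\log^5k$. It then runs in time $n\,\mathrm{polylog}\,n$. For large admissible $k$ and $g=\lceil\log^3k\rceil$, the input of Theorem 5.1 meets this condition and has length $n=\Theta(k)$, and $Q$ is superpolynomial in $n$.

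Start with the yes-instance $(0,0)$ in every block. Enumerate the polynomially clocked protocols, each infinitely often. At each stage, choose such an input $x$ that is large enough for the current protocol to meet the bound $Q/12$. Choose it also so that its block is new and cannot be queried in the executions considered at earlier stages. This is possible because those executions, including their dishonest provers, can reach only finitely many strings.

Stop $V$ if it tries to make more than $k/2000$ queries. The proof of Theorem 5.1 uses only the oracles $\mathcal O_{y,\theta}$, with arbitrary fixed values outside the block of $x$. So for some instance, one of its dishonest provers makes the stopped protocol violate completeness $3/5$ or soundness $2/5$. Install that instance in the block of $x$. Later stages preserve the violation.

In the final oracle every block holds a yes-instance or a no-instance, so $M$ decides a language $L$. A protocol that decides $L$ must exceed $k/2000$ verifier queries at each of its infinitely many stages. ∎

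## B Proofs for Debate with One Cross-Examination

*Proof of Theorem 6.1.* A *table* is a function $P:\{0,1\}^l\to[0,1]$. The *$P$-run* on a tape is the run of $M$ in which the $t$-th query $z_t$ receives the answer $\mathbf 1[U_t<P(z_t)]$. On a random tape, this is a run of $M$ with oracle probabilities $P$.

Call the run *fragile* if $|U_t-P(z_t)|\le2\varepsilon$ for some $t$. Since $U_t$ is independent of $z_t$, this has probability at most $4\varepsilon T=0.004$. Induction on $t$ gives the following fact.

$(*)$ *If a consistent claimed run has $|v_t-P(z_t)|\le2\varepsilon$ for all $t$, and the $P$-run on its tape is not fragile, then the two runs have the same output.*

Note also that $\varepsilon\le\Delta/10$.

**Completeness.** The honest $A$ produces consistent runs, taking each $v_t$ to be a sample estimate of $p_{z_t}$. Its copy estimates each requested probability afresh. They use enough samples that, with probability at least $0.99$, all estimates are accurate to within $\varepsilon$.

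Each $p$-run outputs 1 and is not fragile with probability at least $0.66$. With probability at least $0.99$, this happens on more than half of the tapes. On these two events, $(*)$ shows that $A$ passes Step 4. If $B'$ challenges instead, then $A$ wins unless the verifier's estimate fails, because $\varepsilon+\Delta/4<\Delta/2$. So $V$ outputs 1 with probability at least $0.97\cdot\frac58>\frac35$.

**Soundness.** The honest $B$ estimates the probability at every position. With probability at least $0.99$ all its estimates are accurate to within $\varepsilon$, and we assume this event. It challenges a position if the claimed value there differs from its estimate by more than $\Delta-\varepsilon$.

A challenged value is wrong by at least $\Delta-2\varepsilon\ge0.8\Delta$, so $A'$ wins a challenge with probability at most $0.01$. If there is no challenge, then every claimed pair $(z,v)$ satisfies
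$$v\in[p_z-\Delta,\,p_z+\Delta]\cap[0,1]. \tag{4}$$

Fix the randomness of the dishonest copy, including the oracle answers it would receive. The copy is now a function $\Psi$ from $h$-tuples of queries to $h$-tuples of numbers, and $\Psi$ is independent of the tapes.

Let $D=\Theta(\log2T)$ be odd. An *advice* is a list of $D$ pairs $(i,\mathbf z)$, where $1\le i\le h$ and $\mathbf z$ is an $h$-tuple of queries. An advice defines a table $P$ as follows. Given $z$, for each pair replace the $i$-th entry of $\mathbf z$ by $z$, apply $\Psi$, and read the $i$-th number. Take the median of these $D$ numbers, and let $P(z)$ be its projection onto the interval in (4).

There are at most $(h2^{hl})^D$ such tables, and each has $\|P-p\|_\infty\le\Delta$. By the Lipschitz condition, a $P$-run outputs 1 or is fragile with probability at most $\frac13+0.01+0.004<0.35$. Since $N$ is a large multiple of $Dhl$, Hoeffding's inequality and a union bound show that the following holds with probability at least $0.99$.

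$(**)$ *For every advice, the $P$-run outputs 1 or is fragile on at most $0.4N$ of the tapes.*

Fix tapes satisfying $(**)$, and fix consistent claimed runs satisfying (4), more than half of which output 1. We claim that the copy passes its test with probability at most $0.55$.

Suppose otherwise. Let $\tau_1,\dots,\tau_h$ be the sampled positions, and let $Y$ indicate passing. For a position $\tau$, put
$$f(\tau)=\frac1h\sum_{i=1}^h\mathbb E[Y\mid\tau_i=\tau].$$
The centred variables $\mathbb E[Y\mid\tau_i]-\mathbb EY$ are projections of $Y-\mathbb EY$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\mathrm{Var}\,Y\le\frac14$. By convexity, $f$ has variance at most $1/(4h)$ at a uniform position, and its mean exceeds $0.55$. By Chebyshev's inequality, $f(\tau)\ge0.52$ at all but a $0.003/T$ fraction of positions.

Draw the $D$ pairs of an advice independently, with $i$ uniform and $\mathbf z$ the queries at $h$ independent uniform positions. Consider a position $\tau$ holding $(z,v)$, with $f(\tau)\ge0.52$. Each of the $D$ numbers that define $P(z)$ is independently within $2\varepsilon$ of $v$ with probability at least $0.52$. For a large enough constant in $D$, their median is within $2\varepsilon$ of $v$ except with probability $0.007/T$. By (4), the projection does not increase this distance.

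Some advice therefore gives a table within $2\varepsilon$ of the claimed value at all but $(0.01/T)\cdot NT=0.01N$ positions. By $(*)$ and $(**)$, at most $0.41N$ claimed runs output 1. This contradiction proves the claim.

Altogether $A'$ wins with probability at most $0.01+0.01+0.55$. So $V$ outputs 1 with probability at most $0.57\cdot\frac58<\frac25$.

**Efficiency.** The provers make $O(NT)$ estimates, each from $O(\varepsilon^{-2}\log(NT))$ samples. Claimed values are required to be multiples of $2^{-a}$ for a suitable $a=O(\log2T)$, so only the first $a$ bits of each threshold need to be drawn and sent. All parties therefore run in time $\mathrm{poly}(T)$. The verifier queries the oracle only in Step 3, where it makes $O(\Delta^{-2})=O(K^2)$ queries. ∎
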